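# The Limits of Jacobian Sign Conditions for Stability and Consensus of Discrete-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent system governed by an order-preserving, sub-homogeneous map with a positive equilibrium is known to converge if each agent's update is strictly increasing in its own state. This is a sign condition, and we determine how far sign conditions can be taken for strictly positive states. For differentiable rules whose partial derivatives have the prescribed signs everywhere, a sign pattern forces convergence, or consensus, exactly when it does so for stochastic matrices. Without differentiability this linear test fails: it excludes oscillations of period 2, 3 and 4, and of no other period. We give the exact test and prove that it is coNEXP-complete. Moreover, there is $\gamma>0$ such that no necessary and sufficient sign condition for $n$ agents can be checked in time $O(2^{\gamma n})$. This bound uses no unproved complexity assumption.

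## 1 Introduction

In a Multi-Agent System (MAS) one often knows who influences whom without knowing the interaction rules. For linear averaging such knowledge goes a long way, because Perron–Frobenius theory reads convergence and consensus from the positions of the positive entries of a stochastic matrix.

Deplano, Franceschelli and Giua [7] carried this approach to order-preserving and sub-homogeneous maps. Building on Jiang [9], they obtain convergence when the map has a positive fixed point and is *type-K*, that is, when each update is strictly increasing in the agent's own state. Their *Kamke-like condition* recognizes this from the Jacobian: the diagonal is positive and the other entries are non-negative. The type-K hypothesis has since been used for translation-invariant systems [8] and extended to general cones [13].

A stochastic matrix, however, does not need a positive diagonal, since aperiodicity suffices. We therefore ask for the weakest sign condition that can replace the Kamke-like one.

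Aperiodicity is known to carry over to some nonlinear maps. For homogeneous maps, continuous differentiability near a positive fixed point and a primitive Jacobian there give global convergence [15]; see [3] for semidifferentiable extensions. For convex, order-preserving, translation-invariant maps, the periods divide the cyclicity of a critical graph [1]. The periods of real analytic sup-norm non-expansive maps are periods of linear maps [14]. These results concern one given map of a special kind, rather than all maps with given signs.

On the computational side, the closest results are NEXP-completeness theorems for Boolean networks with a prescribed interaction graph [5, 6]. They do not apply here, where states are real and all rules are order-preserving and non-expansive in logarithmic coordinates.

The paper makes **three contributions**, all for order-preserving, sub-homogeneous maps on strictly positive states.

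1. For differentiable rules, the weakest sign condition is the one for stochastic matrices.
2. For general rules, which include maxima, minima and medians, we find the exact condition and the periods that the linear test misses.
3. The exact condition requires exponential time, even for nondeterministic algorithms.

Section 2 gives the definitions and Section 3 states the three theorems, which are proved in Section 4. Section 5 contains examples, among them eight agents that oscillate although every linearization is primitive. Section 6 concludes.

## 2 Background

### 2.1 Multi-agent systems

Let $V$ be a set of $n$ agents and let $\mathbb R^n_+$ be the set of strictly positive vectors. We study
$$x(k+1)=f(x(k)),\qquad f:\mathbb R^n_+\to\mathbb R^n_+ .$$
The map is *order-preserving* if $x\le y$ implies $f(x)\le f(y)$. It is *sub-homogeneous* if $\alpha f(x)\le f(\alpha x)$ for $\alpha\in(0,1]$. The *consensus states* are the vectors $\beta\mathbf 1$ with $\beta>0$.

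### 2.2 Sign patterns

**Definition 1 (Sign pattern).** A sign pattern $\Sigma$ assigns to each agent $i$ two sets $K_i\subseteq N_i\subseteq V$, with $N_i\ne\emptyset$. Its graph has an edge from $i$ to each $j\in N_i$. ∎

Entry $(i,j)$ of the Jacobian is meant to be positive for $j\in K_i$, non-negative for $j\in N_i\setminus K_i$, and zero otherwise. The Kamke-like condition is the pattern $K_i=\{i\}$, $N_i=V$.

**Definition 2 (Realizations).** A *realization* of $\Sigma$ is an order-preserving, sub-homogeneous map $f$ such that $f_i$ depends only on the $x_j$ with $j\in N_i$ and is strictly increasing in each $x_j$ with $j\in K_i$. It is called

- *differentiable* if $f$ is differentiable and $\partial f_i/\partial x_j>0$ everywhere for $j\in K_i$;
- *linear* if it is given by a row-stochastic matrix;
- *max–min–average* if $f_i$ is the arithmetic mean of the $x_j$, $j\in K_i$, when $K_i\neq\emptyset$, and is a maximum of minima of variables when $K_i=\emptyset$. ∎

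**Definition 3 (Forcing).** The pattern *forces convergence* if, for every realization with a fixed point, every trajectory converges to a fixed point. It *forces consensus* if, for every realization that fixes all consensus states, every trajectory converges to a consensus state. We add "for linear rules" or "for differentiable rules" when only those realizations are considered. ∎

### 2.3 Periodic points

For a realization $f$, the map $g=\log\circ f\circ\exp$ is order-preserving on $\mathbb R^n$ and satisfies
$$g(z+\lambda\mathbf 1)\le g(z)+\lambda\mathbf 1\qquad(\lambda\ge0).\tag{1}$$
Hence $g$ is non-expansive in the sup-norm. The *period* of a point is its least period, whereas a *$p$-periodic* sequence may have a smaller period than $p$.

**Lemma 4** ([11, Chapter 4], [12]). *Let $g:\mathbb R^n\to\mathbb R^n$ be sup-norm non-expansive. Its periodic points have period at most $3^n$. If $g$ has a fixed point, every trajectory converges to a periodic trajectory.* ∎

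### 2.4 Combinatorial obstructions

A set $S\subseteq V$ *supports* agent $i$ if
$$K_i\subseteq S\quad\text{and}\quad N_i\cap S\ne\emptyset .$$
A nonempty set is *closed* if it supports each of its members. The pattern is *rooted* if any two closed sets intersect. This plays the role of a globally reachable node.

**Definition 5 (Cyclic family).** A cyclic family consists of disjoint nonempty sets $C_k\subseteq V$, $k\in\mathbb Z/q\mathbb Z$, with $q\ge2$, such that $C_k$ supports every member of $C_{k+1}$. ∎

**Definition 6 (Ternary cycle).** Let $\xi:\mathbb Z\to\{0,1,*\}^V$ be periodic. Agent $i$ *separates* the ordered pair of times $(s,t)$ if $\xi_i(s)=1$ and $\xi_i(t)=0$. Let $S(s,t)$ be the set of these agents. We call $\xi$ a ternary cycle if some $S(s,t)$ is nonempty and
$$S(s,t)\text{ supports every member of }S(s+1,t+1)\qquad\text{for all }s,t\in\mathbb Z.\tag{2}$$
∎

## 3 Main results

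For differentiable rules, the positive diagonal can be relaxed as far as linear theory allows.

**Theorem 7 (Differentiable rules).** *For a sign pattern $\Sigma$ the following are equivalent:*

*(i) $\Sigma$ has no cyclic family;*

*(ii) $\Sigma$ forces convergence for linear rules;*

*(iii) $\Sigma$ forces convergence for differentiable rules.*

*The same holds for consensus if "$\Sigma$ is rooted" is added to (i). Both properties are coNP-complete to decide.*

The type-K convergence theorem needs no differentiability, so one might expect the same of Theorem 7. This is false.

**Theorem 8 (General rules).**

*(i) A pattern forces convergence if and only if it has no ternary cycle. It forces consensus if and only if, in addition, it is rooted. If it has a ternary cycle, some max–min–average realization has a nonconstant periodic trajectory.*

*(ii) If a pattern has no cyclic family, no realization has a point of period 2, 3 or 4.*

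*(iii) For every $p\ge5$ there is a rooted pattern with no cyclic family that has a max–min–average realization with a point of period $p$.*

The test in (i) cannot be replaced by an equivalent test that is easy to check. Below, NEXP denotes nondeterministic exponential time.

**Theorem 9 (Lower bound).**

*(i) Deciding whether a pattern forces convergence is coNEXP-complete, and so is deciding whether it forces consensus.*

*(ii) There is $\gamma>0$ such that, for either property, no deterministic or nondeterministic Turing machine recognizes the $n$-agent patterns with that property in time $O(2^{\gamma n})$.*

*(iii) For every $r\ge1$ there is a pattern with $O(r)$ agents that does not force convergence, and for which every period greater than one of every realization is a multiple of $3\cdot4^r$.*

*The patterns used for these lower bounds all force convergence and consensus for differentiable rules.*

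Part (ii) also applies to certificates, such as Lyapunov functions. Any sound method whose certificates can be verified in time $O(2^{\gamma n})$ misses some patterns that force convergence.

## 4 Proof of main results

Our constructions use three kinds of agents.

- A *strict agent with inputs $I$* has $K_i=N_i=I$.
- A *free agent with inputs $I$* has $K_i=\emptyset$ and $N_i=I$.
- The *delays* of $i$ are $i^{(0)}=i,i^{(1)},i^{(2)},\dots$, where $i^{(d+1)}$ is strict with the single input $i^{(d)}$.

By (2), if a strict agent separates $(s+1,t+1)$, then all its inputs separate $(s,t)$. For a free agent, at least one input does.

The *unanimity rule* gives a strict agent at time $t+1$ the common value of its inputs at time $t$ if they agree, and $*$ otherwise. The agent then separates $(s+1,t+1)$ exactly when all its inputs separate $(s,t)$, so (2) holds for it.

Two observations will be used repeatedly. The union of a cyclic family is closed, and so is the set of agents that separate some pair in a ternary cycle. Every closed set contains a directed cycle of the graph.

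### 4.1 Periodic trajectories and equilibria

The first lemma follows the coordinates of largest oscillation backwards in time, an idea used for type-K maps in [13, Theorem 3.2].

**Lemma 10.** *If a realization of $\Sigma$ has a point of period $p>1$, then $\Sigma$ has a $p$-periodic ternary cycle.*

**Proof.** Let $z(k)$, $k\in\mathbb Z$, be the corresponding periodic trajectory of $g$, and let
$$D=\max_{i,s,t}\big(z_i(s)-z_i(t)\big)>0 .$$
If the range of $z_i$ has length $D$, put $\xi_i(k)=1$ where $z_i$ is maximal and $\xi_i(k)=0$ where it is minimal. Put $*$ everywhere else. Then $S(s,t)=\{i:z_i(s)-z_i(t)=D\}$.

Let $i\in S(s+1,t+1)$. Since $z(s)\le z(t)+D\mathbf 1$, inequality (1) gives
$$g_i(z(s))\le g_i(z(t)+D\mathbf 1)\le g_i(z(t))+D=g_i(z(s)).$$
The first inequality is thus an equality, and strict monotonicity yields $K_i\subseteq S(s,t)$.

If $N_i$ missed $S(s,t)$, there would be $D'\in[0,D)$ with $z_j(s)\le z_j(t)+D'$ for all $j\in N_i$. Then $g_i(z(s))\le g_i(z(t))+D'$, a contradiction. □

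**Lemma 11.** *Let $\xi$ be a $p$-periodic ternary cycle. Some max–min–average realization has a $p$-periodic trajectory with $x_i(k)=1+\xi_i(k)$ whenever $i$ separates some pair and $\xi_i(k)\ne*$. In particular, this trajectory is not constant.*

**Proof.** Replace by $*$ all values of the agents that separate no pair. This changes no set $S(s,t)$.

If $K_i\ne\emptyset$, let $f_i$ be the mean over $K_i$. If $K_i=\emptyset$ and $i$ separates no pair, let $f_i(x)=x_j$ for any $j\in N_i$. Otherwise let
$$f_i(x)=\max_{s:\ \xi_i(s+1)=1}\ \ \min_{j\in N_i:\ \xi_j(s)=1}x_j .\tag{3}$$
The index sets are nonempty by (2). Consider the boxes
$$Q_k=\{x\in[1,2]^n:\ x_j=1+\xi_j(k)\text{ whenever }\xi_j(k)\ne*\}.$$
We claim that $f(Q_k)\subseteq Q_{k+1}$. Let $x\in Q_k$. Clearly $f(x)\in[1,2]^n$.

- Suppose $\xi_i(k+1)=1$, and choose $t$ with $\xi_i(t+1)=0$. Then $S(k,t)$ supports $i$, so $x_j=2$ on $K_i$. In (3), the term $s=k$ equals 2. With either form of $f_i$ we get $f_i(x)=2$.
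- Suppose $\xi_i(k+1)=0$. For each $s$ with $\xi_i(s+1)=1$, the set $S(s,k)$ supports $i$. So $x_j=1$ on $K_i$, and every minimum in (3) contains a variable equal to 1. Thus $f_i(x)=1$.

Brouwer's theorem now gives a fixed point of $f^p$ in $Q_0$. □

The next argument, on the sets where a fixed point is extremal, is standard; compare [2].

**Lemma 12.** *If $\Sigma$ is not rooted, it does not force consensus for linear rules. If $\Sigma$ is rooted, a realization that fixes all consensus states has no other fixed point.*

**Proof.** Let $S$ and $T$ be disjoint closed sets. Let agent $i$ average over $N_i\cap S$ if $i\in S$, over $N_i\cap T$ if $i\in T$, and over $N_i$ otherwise. This is a linear realization. A state equal to 2 on $S$ and to 1 on $T$ keeps these values.

For the second claim, let $f(x)=x$, and let $S$ be the set where $x$ attains its maximum $\beta$. For $i\in S$ we have $f_i(x)=f_i(\beta\mathbf 1)$, so $K_i\subseteq S$. Also $f_i(x)\le\max_{j\in N_i}x_j$, so $N_i$ meets $S$. Thus $S$ is closed. Likewise the set where $x$ is minimal is closed. The two sets intersect, so $x$ is a consensus state. □

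### 4.2 Proof of Theorem 7

We first show that an oscillation of a differentiable map is visible in the linearization at some equilibrium.

**Lemma 13.** *Let $g:\mathbb R^n\to\mathbb R^n$ be sup-norm non-expansive, have a fixed point, and be differentiable at its fixed points. If $g$ has a point of period $p>1$, then its Jacobian at some fixed point has an eigenvalue $\lambda\ne1$ with $\lambda^p=1$.*

**Proof.** Let $z$ have period $p$. Let $\bar z$ be a fixed point nearest to $z$, at distance $R>0$, and let $A$ be the Jacobian at $\bar z$. Write $B(\cdot,\cdot)$ for closed balls.

For $0<\varepsilon<R$, the set $B(\bar z,\varepsilon)\cap B(z,R-\varepsilon)$ is nonempty, compact, convex and invariant under $g^p$. It therefore contains a point $z_\varepsilon$ with $g^p(z_\varepsilon)=z_\varepsilon$. By the choice of $\bar z$, every fixed point of $g$ is at distance at least $\varepsilon$ from $z_\varepsilon$.

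Let $O$ be the orbit of $z_\varepsilon$ and $\delta$ its diameter. The set $\bigcap_{y\in O}B(y,\delta)$ contains $O$ and is compact, convex and invariant under $g$. So it contains a fixed point, and hence $\delta\ge\varepsilon$.

Choose a sequence $\varepsilon\to0$ along which $(z_\varepsilon-\bar z)/\varepsilon$ converges to a vector $v$. By the chain rule, $(g^k(z_\varepsilon)-\bar z)/\varepsilon\to A^kv$ for every $k$. Thus $A^pv=v$, and $\{v,\dots,A^{p-1}v\}$ has diameter at least 1. On the span of these vectors we have $A^p=I$ and $A\ne I$, which gives $\lambda$. □

**Proof of Theorem 7.** The implication (iii)⇒(ii) is immediate.

*(ii)⇒(i).* Given a cyclic family, let $i\in C_{k+1}$ average over $N_i\cap C_k$, and let every other agent average over $N_i$. Start from the value 2 on $C_0$ and 1 elsewhere. The value 2 moves around the family forever.

*(i)⇒(iii).* Suppose a differentiable realization has a fixed point and a trajectory that does not converge. Lemmas 4 and 13 give a Jacobian $A$ of $g$ with an eigenvalue $\lambda$ of finite order $q\ge2$. The matrix $A$ is non-negative, its row sums are at most 1 by (1), and
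$$K_i\subseteq\{j:A_{ij}>0\}\subseteq N_i .$$
Scale an eigenvector $h$ so that $\max_j|h_j|=1$ and some entry equals 1. If $|h_i|=1$, the equation $\lambda h_i=\sum_jA_{ij}h_j$ forces row $i$ to sum to 1 and forces $h_j=\lambda h_i$ whenever $A_{ij}>0$. Hence the sets $C_k=\{i:h_i=\lambda^{-k}\}$ form a cyclic family.

*Consensus.* Linear realizations fix all consensus states, so the consensus statement follows from the above and Lemma 12.

*Complexity.* A cyclic family, or a pair of disjoint closed sets, can be checked in polynomial time. So both problems are in coNP.

For hardness we reduce from satisfiability, as Just [10] does for a given monotone Boolean network. Given a CNF formula, take the following agents:

- an agent $c$ and its delay $c^{(1)}$;
- for each variable, a free agent $u_j$ with inputs $c,c^{(1)}$, and its delay $u_j^{(1)}$, representing the positive and the negative literal;
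- for each clause, a free agent whose inputs are its literals.

Make $c$ strict, with inputs $c^{(1)}$ and all clause agents. Every cycle passes through $c$, so every closed set contains $c$ and the pattern is rooted.

In a cyclic family we may assume $c\in C_0$. Then $c^{(1)}\in C_{-1}$ and $c\in C_{-2}$, so $q=2$. Each clause agent lies in $C_1$ and has a literal in $C_0$. Opposite literals cannot both lie in $C_0$, so the formula is satisfiable.

Conversely, given a satisfying assignment, put $c$ and the true literals in $C_0$ and all other agents in $C_1$. This is a cyclic family. □

### 4.3 Proof of Theorem 8

**Part (i).** Max–min–average realizations fix all consensus states. The claims therefore follow from Lemmas 4, 10, 11 and 12.

**Part (ii).** Suppose a realization has a point of period $p\in\{2,3,4\}$, and take the ternary cycle of Lemma 10. Call $h$ a *lag* if $T_k=S(k,k+h)$ is nonempty for some $k$. By (2) and periodicity, every $T_k$ is then nonempty and supports the members of $T_{k+1}$. Moreover $h\not\equiv0\pmod p$, and $T_k\cap T_{k+h}=\emptyset$ because $\xi_i(k+h)$ cannot be both 0 and 1.

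- If $p\in\{2,3\}$, distinct residues differ by $\pm h$. So the $T_k$ form a cyclic family.
- If $p=4$ and there is an odd lag, then for that lag $T_0\cup T_2$ and $T_1\cup T_3$ form a cyclic family.
- If $p=4$ and there is no odd lag, take $h=2$. A member of $T_k\cap T_{k+1}$ would separate $(k+1,k+2)$, which is excluded. So the four sets $T_k$ form a cyclic family.

**Part (iii).** Take agents $y_0,y_1,y_2,y_3$ with delays up to order $p+2$. For $s\in\mathbb Z/p\mathbb Z$ and $0\le e\le3$, let
$$I_e(s)=\{y_e^{(d)},\,y_e^{(d+e)}\},\qquad\text{where }0\le d<p,\quad d\equiv s-e\pmod p .$$
Add a strict agent $a_s$ with inputs $I_0(s)\cup I_1(s)$ and a strict agent $b_s$ with inputs $I_0(s)\cup I_2(s)\cup I_3(s)$. Make each $y_e$ free, with all the $a_s$ and $b_s$ as inputs.

Every cycle passes through some $a_s$ or $b_s$. So every closed set contains one of these agents, and hence contains $y_0$. The pattern is therefore rooted.

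A cyclic family of length $q$ would also contain some $a_s$ or $b_s$, whose inputs would lie in a single set $C_k$. Now $I_e(s)\subseteq C_k$ gives $y_e\in C_{k-d}\cap C_{k-d-e}$, so $q$ divides $e$. Thus $q$ divides 1, or both 2 and 3. Hence there is no cyclic family.

Put $\xi_{y_e}(t)=1$ if $t\equiv0$ or $t\equiv e\pmod p$, and $\xi_{y_e}(t)=0$ otherwise. Extend $\xi$ by the unanimity rule. The members of $I_e(s)$ separate $(s,s+h)$ whenever $h\not\equiv0,\pm e$. There are two cases for $h\not\equiv0$.

- If $h\not\equiv\pm1$, then $a_s$ separates $(s+1,s+h+1)$.
- If $h\equiv\pm1$, then $h\not\equiv\pm2,\pm3$ because $p\ge5$. So $b_s$ separates this pair.

Every pair of incongruent times is thus separated by an input of the $y_e$, so $\xi$ is a ternary cycle. Lemma 11 gives a $p$-periodic trajectory whose $y_0$ coordinate has least period $p$. □

### 4.4 Proof of Theorem 9

We build a network that can oscillate only by listing an exponentially large tiling, one cell at a time.

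A *tile system* is a finite set $\mathcal T$ with relations $H_1,H_2\subseteq\mathcal T^2$. An *instance* consists of a word $\omega_0\dots\omega_{\nu-1}$ over $\mathcal T$ and an integer $r\ge\nu\ge1$. Write $e_1=(1,0)$ and $e_2=(0,1)$. A *tiling* is a map $\tau:(\mathbb Z/2^r\mathbb Z)^2\to\mathcal T$ such that $(\tau(v),\tau(v+e_j))\in H_j$ for all $v$ and $j=1,2$, and $\tau(i,0)=\omega_i$ for $0\le i<\nu$.

Let $\mathrm{NE}=\mathrm{NTIME}(2^{O(\nu)})$, where $\nu$ is the input length. We use the following standard form of [4, Theorem 6.1.2].

**Lemma 14** ([4]). *For every $L\in\mathrm{NE}$ there are a tile system, an integer $\kappa\ge1$, and a polynomial-time map from words of length $\nu\ge1$ to instances with $r=\kappa\nu$, such that a word belongs to $L$ if and only if its instance has a tiling.* ∎

We pass through an intermediate problem. For Boolean variables $\zeta_1,\dots,\zeta_b$, an *atom* is one of the expressions
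$$\zeta_j(k),\qquad\zeta_j(k-1),\qquad\neg\zeta_j(l).$$
A *term* is a nonempty conjunction of atoms, and a *clause* is a nonempty disjunction of terms. A *solution* of a system of clauses is a sequence $\zeta:\mathbb Z\to\{0,1\}^b$ satisfying every clause for all $k,l\in\mathbb Z$. The *size* of the system is $b$ plus the number of occurrences of atoms.

The next encoding uses the usual devices of Tseitin variables and two-variable logic.

**Lemma 15.** *Fix a tile system. From an instance one can construct, in time polynomial in $r$, a system of clauses of size $O(r)$ such that:*

*(a) if there is a tiling, there is a $4^r$-periodic solution;*

*(b) if there is a $q$-periodic solution, there is a tiling and $4^r$ divides $q$.*

**Proof.** Represent each bit by two variables $\beta,\bar\beta$, with the clauses $\beta(k)\vee\bar\beta(k)$ and $\neg\beta(l)\vee\neg\bar\beta(l)$. These say that $\bar\beta=\neg\beta$ at every index. Each bit and its negation are then available as atoms at $k$, $k-1$ and $l$.

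Use bits describing three cells $v_0,v_1,v_2$ and three tiles $\tau_0,\tau_1,\tau_2$. Impose the following conditions.

1. As a counter with $2r$ bits, $v_0(k)$ is the successor of $v_0(k-1)$ modulo $4^r$.
2. At index $k$ we have $v_j=v_0+e_j$ and $(\tau_0,\tau_j)\in H_j$ for $j=1,2$. Also $\tau_0=\omega_i$ if $v_0=(i,0)$ with $0\le i<\nu$.
3. For $j=1,2$, either $v_j(k)\ne v_0(l)$ or $\tau_j(k)=\tau_0(l)$.

Conditions 1 and 2 are checked by a circuit with $O(r)$ gates of fan-in at most two. Indeed, increments and comparisons have linear size, and looking up $\omega_i$ needs a decoder with $O(\nu)$ gates. Add one bit for each gate. Add clauses of at most three atoms stating that each gate has the correct value at index $k$ and that the output is true.

For each $j$, condition 3 is one clause. It has $4r$ terms saying that a given bit of $v_j(k)$ differs from that of $v_0(l)$, and one term of bounded size for each tile. The total size is $O(r)$.

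A tiling gives a $4^r$-periodic solution by running the counter and copying the tiles. This proves (a).

In any solution, each of $v_0,v_1,v_2$ runs through all cells, with period $4^r$. Given a cell $v$, choose $k$ with $v_1(k)=v$. By condition 3, $\tau_0(l)$ is the same for all $l$ with $v_0(l)=v$; call this tile $\tau(v)$. Condition 3 also gives $\tau_j(k)=\tau(v_j(k))$ for all $k$. By condition 2, $\tau$ is a tiling. This proves (b). □

We also need a periodic word whose positions can be told apart by short windows.

**Lemma 16.** *Let $M=4^r$. There is an $M$-periodic $\eta:\mathbb Z\to\{0,1\}$ such that, whenever $k\not\equiv l\pmod M$, some $d$ with $0\le d<30r$ satisfies $\eta(k-d)=1$ and $\eta(l-d)=0$.*

**Proof.** If $M\le30r$, take the indicator function of $M\mathbb Z$.

Otherwise choose the $M$ values independently and uniformly. For fixed $k\not\equiv l$, each of the $30r$ pairs of residues $(k-d,l-d)$ shares a residue with at most two others. So $10r$ of these pairs are mutually disjoint. The requirement for $(k,l)$ therefore fails with probability at most $(3/4)^{10r}<M^{-2}$. A union bound over $(k,l)$ completes the proof. □

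**The network.** Take the system of Lemma 15 and put $m=90r$. The pattern $\Sigma$ consists of one source and two disjoint copies of a verifier.

The *source* has an agent $y$, a strict agent $w$ with inputs $y,y^{(1)}$, and the delays $y^{(d)},w^{(d)}$ for $d<m$.

A *verifier* has the following agents:

- for each variable, a data agent $u_j$, with delays up to order 3;
- for each term, a strict agent with one input per atom, namely $u_j$ for $\zeta_j(k)$, $u_j^{(3)}$ for $\zeta_j(k-1)$, and $u_j^{(1)}$ for $\neg\zeta_j(l)$;
- for each clause, a free agent whose inputs are its terms;
- a free agent $a$ with inputs $y^{(0)},\dots,y^{(m-1)}$;
- a *clock* $c$ with delays $c^{(1)},c^{(2)}$, where $c$ is strict with inputs $c^{(2)}$, $a$ and all clause agents.

Let $\mathcal B$ consist of $w^{(0)},\dots,w^{(m-1)}$ and the agents $c,c^{(1)},c^{(2)}$ of both verifiers. The agent $y$ and all data agents are free with inputs $\mathcal B$.

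There are $O(r)$ agents, and every cycle passes through $y$ or through a clock. A closed set that contains a clock contains its agent $a$, and hence $y$. So every closed set contains $y$, and $\Sigma$ is rooted.

The source will distinguish distant times, but it cannot oscillate without a clock. A clock, in turn, can oscillate only if all clauses hold.

**Lemma 17.** *If $\Sigma$ has a $p$-periodic ternary cycle, then 3 divides $p$ and the system of clauses has a $(p/3)$-periodic solution.*

**Proof.** *Step 1: a clock separates some pair.* Suppose not. Then no delay of a clock separates a pair either. The agents that separate some pair contain a cycle, so $y$ separates a pair $(s,t)$. Choose it with $|s-t|$ minimal.

Some $w^{(d)}$ separates $(s-1,t-1)$. Following the delays and the two inputs of $w$, we find $s',t'$ with $t'-s'=t-s$ such that $y$ separates both $(s',t')$ and $(s'-1,t'-1)$. Then $y$ also separates $(s',t'-1)$ and $(s'-1,t')$. Since $s\ne t$, one of these pairs has gap $|s-t|-1$, a contradiction.

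*Step 2: the shape of the clock.* Let the clock $c$ separate $(s,t)$. Because of its input $c^{(2)}$, it also separates $(s-3,t-3)$. By induction and periodicity, $\xi_c=1$ on $s+3\mathbb Z$ and $\xi_c=0$ on $t+3\mathbb Z$. It follows that $t-s\equiv\pm1\pmod3$. It also follows that 3 divides $p$, since otherwise $s+p\mathbb Z$ would meet $t+3\mathbb Z$.

Ternary cycles are preserved by shifting time and by exchanging 0 with 1. We may therefore assume that $c$ separates $(3k,3l+1)$ for all $k,l$.

*Step 3: reading the solution.* In the verifier of this clock, put $\zeta_j(k)=1$ if $\xi_{u_j}(3k)=1$, and $\zeta_j(k)=0$ otherwise.

Fix $k$, $l$ and a clause. Since $c$ separates $(3k+3,3l+4)$, the clause agent separates $(3k+2,3l+3)$. So one of its term agents separates $(3k+1,3l+2)$, and every input of that term agent separates $(3k,3l+1)$.

- For an input $u_j$, this gives $\zeta_j(k)=1$.
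- For an input $u_j^{(3)}$, it gives $\zeta_j(k-1)=1$.
- For an input $u_j^{(1)}$, it gives $\xi_{u_j}(3l)=0$, so $\zeta_j(l)=0$.

The term is true, and hence so is the clause. □

**Lemma 18.** *If the system of clauses has an $M$-periodic solution $\zeta$, where $M=4^r$, then $\Sigma$ has a ternary cycle.*

**Proof.** *The source.* Put $\xi_y(t)=\eta(\lfloor t/3\rfloor)$, with $\eta$ from Lemma 16. Use the unanimity rule for the rest of the source. We claim:

(A) If $s\equiv t\pmod3$ and $s\not\equiv t\pmod{3M}$, some $w^{(d)}$ separates $(s,t)$.

(B) If $s\not\equiv t\pmod3$, some $y^{(d)}$ separates $(s,t)$.

For (A), choose $e\in\{0,1,2\}$ with $s-e=3k+2$ and $t-e=3l+2$. Then $k\not\equiv l\pmod M$. We have $\xi_w(3j+2)=\eta(j)$ for all $j$. So $d=e+3d'<m$ works, where $d'$ is given by Lemma 16 for $(k,l)$.

For (B), put $k=\lfloor(s-e)/3\rfloor$ and $l=\lfloor(t-e)/3\rfloor$. As $e$ ranges over $\{0,1,2\}$, the difference $l-k$ takes two consecutive values. Choose $e$ so that it is not a multiple of $M$, and again take $d=e+3d'$.

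*The verifiers.* In the first verifier use the table below, with the unanimity rule for delays and term agents.

| agent | time $3k$ | time $3k+1$ | time $3k+2$ |
|---|---|---|---|
| $u_j$ | $\zeta_j(k)$ | $0$ | $1$ |
| clause agents and $a$ | $0$ | $*$ | $1$ |
| $c$ | $1$ | $0$ | $*$ |

In the second verifier use the same values with 0 and 1 exchanged. The sequence $\xi$ is $3M$-periodic, and the clocks separate some pairs. It remains to check (2) for the agents not defined by the unanimity rule.

- *Clock.* In the first verifier, all inputs of $c$, including $c^{(2)}$, follow the middle row. The last row is the middle row delayed by one step.
- *Clause agents.* In the first verifier, $u_j$, $u_j^{(3)}$ and $u_j^{(1)}$ separate $(3k,3l+1)$ exactly when their atoms are true at $(k,l)$. So every clause has a term agent separating $(3k+1,3l+2)$. This suffices, because clause agents separate only the pairs $(3k+2,3l+3)$.
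- *Second verifier.* The two preceding checks involve only agents of one verifier. They remain valid when 0 and 1 are exchanged.
- *The two agents $a$.* They separate only times that are incongruent modulo 3, so (B) applies.
- *Agents with inputs $\mathcal B$.* If such an agent separates $(s+1,t+1)$, then $s\not\equiv t\pmod{3M}$. If $t\equiv s\pmod3$, use (A). If $t\equiv s+1\pmod3$, one of $c,c^{(1)},c^{(2)}$ in the first verifier separates $(s,t)$. If $t\equiv s-1\pmod3$, one of those in the second verifier does. □

**Proof of Theorem 9.** By Lemmas 15, 17 and 18, the pattern $\Sigma$ has a ternary cycle if and only if the instance has a tiling. Moreover, if a ternary cycle is $p$-periodic, then $3\cdot4^r$ divides $p$. Since $\Sigma$ is rooted, Theorem 8(i) gives
$$\Sigma\text{ forces convergence}\iff\Sigma\text{ forces consensus}\iff\text{there is no tiling}.\tag{4}$$

*Part (i).* By padding, NE contains a NEXP-complete language. So Lemma 14 and (4) give coNEXP-hardness.

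For membership, Lemmas 11, 4 and 10 show that any pattern with a ternary cycle has a $p$-periodic one with $p\le3^n$. Such a cycle, or a pair of disjoint closed sets, can be guessed and checked in time $2^{O(n)}$.

*Part (ii).* Suppose that one of the two properties can be recognized in nondeterministic time $O(2^{\gamma n})$ for every $\gamma>0$. Let $L\in\mathrm{NE}$. The reduction maps words of length $\nu$ to patterns with at most $C\nu$ agents, for a constant $C$ depending on $L$. Taking $\gamma=1/C$ puts the complement of $L$ in $\mathrm{NTIME}(2^\nu)$.

That complement thus belongs to NE. Applying the same argument to it gives $L\in\mathrm{NTIME}(2^\nu)$. Hence $\mathrm{NE}=\mathrm{NTIME}(2^\nu)$, contrary to the nondeterministic time hierarchy theorem [16].

*Part (iii).* Take a single tile with $H_1=H_2=\mathcal T^2$, so that a tiling exists. The claim follows from (4) and Lemma 10.

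*The final assertion.* Suppose $\Sigma$ has a cyclic family. Merge the sets whose indices are congruent modulo a prime divisor $q$ of its length. This gives a cyclic family $(C_k)$ of length $q$.

Put $\xi_i(k)=1$ on $C_k$, $\xi_i(k)=0$ on $C_{k-1}$, and $*$ elsewhere. Then $S(s,t)=C_s$ if $t\equiv s+1\pmod q$, and $S(s,t)$ is empty otherwise. So $\xi$ is a $q$-periodic ternary cycle, which is impossible because $3\cdot4^r$ does not divide a prime. Thus $\Sigma$ is rooted and has no cyclic family, and Theorem 7 applies. □

## 5 Examples

**Example 19 (Easy patterns).** If every $K_i$ is nonempty, the only max–min–average realization is the matrix that averages over the sets $K_i$. By Theorem 8(i), the pattern forces convergence exactly when the powers of this matrix converge. No differentiability is needed. The case $K_i=\{i\}$ gives the identity matrix and recovers the type-K theorem for positive states.

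If every $K_i$ is empty, the pattern forces convergence exactly when its only cycles are loops. Indeed, a longer cycle is a cyclic family of singletons. If there is no such cycle, iterating (2) in a ternary cycle would end at one agent separating $(s-k,t-k)$ for all large $k$, which is impossible.

The difficulty in Theorem 9 therefore comes from mixing the two kinds of agents.

**Example 20 (Oscillation with primitive linearizations).** Take seven agents indexed modulo 7 and an eighth agent $u$, with
$$
\begin{aligned}
f_i(x)&=x_{i-1}\quad(i\ne2),\qquad f_2(x)=\tfrac12(x_1+x_u),\\
f_u(x)&=\max\{\min(x_1,x_3),\ \min(x_2,x_6),\ \min(x_4,x_5)\}.
\end{aligned}
$$
The sets $L_k=\{k,k+1,k+3\}$ are the lines of the Fano plane. The three pairs in $f_u$ complete the three lines through 0. Hence $L_k$ contains one of these pairs exactly when it contains 0.

Let $x_i(k)=2$ for $i\in L_k$, let $x_i(k)=1$ on the rest of the ring, and let $x_u(k)=x_1(k)$. Then $f_u(x(k))=x_0(k)=x_1(k+1)$. So $x(k)$ is a trajectory of period 7.

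Now regard the ring agents as strict, and $u$ as free with inputs $1,\dots,6$. The graph of any linear realization is strongly connected and contains the ring. An edge from $u$ to $j$ closes a second cycle, of length congruent to $j$ modulo 7, and hence coprime to 7. Every linear realization is therefore primitive.

By Theorem 7, the pattern forces consensus for differentiable rules. Every convex combination of the linear pieces of $f$ is primitive, yet $f$ oscillates. So Lemma 13 fails for Clarke's generalized Jacobian. By [1], no such example exists among convex, order-preserving, translation-invariant maps.

**Example 21 (The boundary).** The restriction to positive states matters. The map
$$f(x)=\big(\tfrac12(\sqrt{x_2}+x_3),\ x_1,\ x_3\big)$$
fixes $\mathbf 1$. Its pattern, with $K_1=\{2,3\}$, $K_2=\{1\}$ and $K_3=\{3\}$, forces convergence by Example 19. Nevertheless, the boundary point $(\tfrac14,0,0)$ has period 2.

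**Example 22 (Signs almost everywhere).** In the arXiv version of [7], an edge of the inference graph only requires a derivative that is nonzero outside a null set. We required strict signs everywhere because this weaker notion does not ensure consensus. Consider
$$f_1=\frac{x_1+x_2}{2}-\frac{(x_1-x_2)^2}{4(1+x_1+x_2+x_3)},\qquad f_2=\frac{x_1+x_2}{2},\qquad f_3=x_3 .$$
The subtracted term $\phi$ satisfies $\phi(\alpha x)\le\alpha\phi(x)$ for $\alpha\in[0,1]$, so $f$ is sub-homogeneous. The derivatives of $f_1$ in $x_1$ and $x_2$ are positive. Its derivative in $x_3$ is non-negative, and positive unless $x_1=x_2$.

Thus the Kamke-like condition holds, consensus states are fixed, and agent 3 is globally reachable in the almost-everywhere sense. Yet every point $(\alpha,\alpha,\beta)$ is fixed. The consensus theorem of [7] therefore needs a stronger reading of its edges.

## 6 Conclusions and future works

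For order-preserving, sub-homogeneous systems on strictly positive states, we have determined which sign patterns force convergence and which force consensus. With differentiable rules, the Kamke-like condition can be relaxed to the test for stochastic matrices and no further. With general rules, that test misses every period from 5 on, and any exact replacement needs exponential time in the worst case.

Two questions remain open. Our reduction uses free agents with many inputs, so it does not settle the complexity for networks of bounded degree. We have also not characterized the patterns that force convergence on the closed orthant, where Example 21 shows that the answer is different.
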